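\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bPhi}{\bm{\Phi}}
\newcommand{\bPsi}{\bm{\Psi}}
\newcommand{\bPi}{\bm{\Pi}}
\newcommand{\ph}{\bm{\phi}}
\newcommand{\ps}{\bm{\psi}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{The Optimal Number of Measurements for Successful Support Recovery Under the $\ell_2$-Norm of Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A standard guarantee in joint sparse recovery states that the support of a matrix with $L$ non-zero rows out of $N$ is found exactly once each of these rows exceeds a constant multiple of the $\ell_2$-norm (spectral norm) of the noise. Mutual incoherence provides this guarantee with about $L^2$ measurements, and restricted isometry provides it with about $L\log(N/L)$. When $N$ is polynomial in $L$, packing arguments show only that order $L$ measurements are necessary. In this range, we prove that the optimal number over all measurement matrices and all decoders is
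\[
\Theta\!\left(\frac{L\log(N/L)}{\log\log(N/L)}\right),
\]
for every number of measurement vectors. The upper bound improves on Gaussian matrices and on all restricted isometries by an unbounded factor, with a noise tolerance arbitrarily close to the best possible. It is attained in polynomial time when the signal has full row rank with singular values above the noise. The lower bound is a higher-order analogue of the Welch bound: in any matrix with fewer rows, some column is close to the span of $L$ others. The same number of measurements is necessary and sufficient for bounding the successful recovery probability by the distribution function of the $\ell_2$-norm of arbitrary random noise.
\end{abstract}

\section{Introduction}

Channel estimation, array processing and many other applications lead to the multiple measurement vectors (MMV) model
\begin{align}
\mb Y=\bPhi\mb C+\mb N. \label{model}
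\end{align}
Here $\bPhi\in\R^{M\times N}$ is a known measurement matrix with unit-norm columns, $\mb N\in\R^{M\times d}$ is noise, and $\mb C\in\R^{N\times d}$ has $L$ non-zero rows. The task is to find the set $\Omega$ of these rows. We write $C_{\min}$ for the smallest $\ell_2$-norm of a non-zero row.

Support recovery in \eqref{model} has been studied at length for orthogonal matching pursuit \cite{CaiWang} and its simultaneous version (SOMP) \cite{TGS,GRSV,Determe}. Zhang and Kim \cite{ZhangKim} proved that SOMP recovers $\Omega$ if the mutual coherence $\mu$ of $\bPhi$ is below $1/(2L-1)$ and
\begin{align}
C_{\min}>K\|\mb N\|_2, \label{guarantee}
\end{align}
where $K=2/(1-(2L-1)\mu)$. This guarantee covers all supports, all signals and all noise matrices at once. It therefore gives a bound on the successful recovery probability (SRP) under any noise distribution. Zhang and Kim also examined how many measurements it requires. By the Welch bound \cite{Welch}, their coherence condition needs $M$ of order at least $\min\{L^2,N\}$.

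For other matrices and decoders, the cost of \eqref{guarantee} with a constant $K$ is lower. Under the restricted isometry property (RIP), $M=O(L\log(N/L))$ suffices \cite{CRT,FR}. This order is necessary for the RIP itself and for stable approximation of compressible vectors \cite{FR,DIPW}. It also appears in necessary conditions for support recovery with random matrices and Gaussian noise \cite{Wainwright,ASZ}. None of these converses applies to \eqref{guarantee}, which asks only for the support and allows $\bPhi$ to be designed.

The best converse known to us that does apply is the packing argument used for Euclidean superimposed codes \cite{EG,FuRu}. It gives $M=\Omega(L\log(N/L)/\log L)$. Order $L\log N/\log L$ is indeed sufficient when the coefficients are bounded integers \cite{DM}. If $N$ is polynomial in $L$, packing thus gives nothing beyond $M=\Omega(L)$. Moreover, without noise the MUSIC algorithm recovers every signal of full row rank from $L+1$ measurements. Its known uniform guarantee under noise assumes a lower restricted isometry bound \cite{LBJ}.

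This leaves three questions. (i) Can \eqref{guarantee} be achieved with $o(L\log(N/L))$ measurements? (ii) Can it be achieved with $O(L)$ measurements? (iii) Does a large number $d$ of vectors reduce the requirement? We answer all three when $N$ is at most polynomial in $L$.

Our contributions are the following.
\begin{itemize}
\item For every $K>2$, we construct matrices that achieve \eqref{guarantee} with
\[
M=O\!\left(\frac{L\log(N/L)}{\log\log(N/L)}\right).
\]
Gaussian matrices need $\Omega(L\log(N/L))$ rows for the same guarantee. The decoder for general $\mb C$ is an exhaustive search. When the $L$th singular value of $\mb C$ is above the noise level, MUSIC suffices.

\item We prove a matching lower bound for \emph{every} matrix, every decoder and every $d$. This is the main part of the paper. No coherence, tightness or randomness assumption is made on $\bPhi$. The bound persists for signals of dynamic range at most $3$, and also for signals of full row rank.

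\item We determine the trade-off between $M$ and $K$ for large $L$. We also show that the same number of measurements governs distribution-free SRP bounds of the type derived in \cite{ZhangKim}.
\end{itemize}

\subsection{Paper Organization and Notation}
Section \ref{sec:back} formulates the problem and explains the approach. Section \ref{sec:prelim} collects known tools and reduces the problem to a geometric one. Section \ref{sec:bounded} contains the construction, the converse and the main result, Theorem \ref{thm:main}. Section \ref{sec:random} treats unbounded random noise, and Section \ref{sec:concl} concludes.

\emph{Notation:} The columns of $\bPhi$ are $\ph_1,\dots,\ph_N$, and $[N]=\{1,\dots,N\}$. For a matrix, $\|\cdot\|_2$ is the spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\sigma_L(\cdot)$ is the $L$th largest singular value. For a vector, $\|\cdot\|_0$ is the number of non-zero entries. The orthogonal projection onto the span of the columns indexed by $S$ is $\mb P_S$, and $\mb P_S^\perp=\mb I-\mb P_S$. The standard basis vectors are $\mb e_i$, and $\mb 1_T=\sum_{i\in T}\mb e_i$. Mutual information is $I(\cdot\,;\cdot)$, and logarithms are natural. Throughout, $n=N/L$.

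\section{Background}\label{sec:back}

\subsection{Robust Support Recovery}

\begin{Definition}\label{def:robust}
A matrix $\bPhi\in\R^{M\times N}$ with unit-norm columns is \emph{$(L,K,d)$-robust} if, for each $\epsilon>0$, some decoder returns $\Omega$ from $\mb Y$ in \eqref{model} whenever $|\Omega|=L$, $\|\mb N\|_2\le\epsilon$ and $C_{\min}>K\epsilon$. The smallest $M$ for which such a matrix exists is denoted by $M^\star(N,L,K,d)$.
\end{Definition}

The decoder may know $L$ and $\epsilon$, and its running time is unrestricted. Robustness is controlled by the \emph{separation} of order $s\le N$,
\begin{align}
\gamma_s(\bPhi)=\min\left\{\|\bPhi\mb x\|_2:\ \|\mb x\|_0\le s,\ \|\mb x\|_\infty=1\right\}. \label{sep}
\end{align}
Equivalently, $\gamma_s(\bPhi)$ is the smallest distance from a column to the span of $s-1$ other columns. In particular $\gamma_2(\bPhi)=\sqrt{1-\mu^2}$, so the Welch bound is an upper bound on $\gamma_2$.

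\subsection{Motivations}
Replacing $\|\mb x\|_\infty$ by $\|\mb x\|_2$ in \eqref{sep} gives the lower restricted isometry bound. If $M=o(s\log(N/s))$, the pigeonhole principle produces an $s$-sparse unit vector that is nearly annihilated by $\bPhi$. The entries of this vector may all be of size $1/\sqrt s$. Such a vector perturbs many amplitudes slightly, but it cannot hide an active row. The question is whether a near dependence with one \emph{large} coefficient must also exist.

Our construction delays the appearance of such a dependence. If the coherence is $O(1/\sqrt M)$, then imitating a column by $s$ others requires coefficients of $\ell_2$-norm at least of order $\sqrt{M/s}$. Coefficients this large can be detected by a Gaussian block whose restricted singular values are as small as $\sqrt{s/M}$. Such a block needs only about $s\log(N/s)/\log(M/s)$ rows. The converse shows that no design can gain more.

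\section{Preliminaries}\label{sec:prelim}

We use three known results.

\begin{Lemma}[Incoherent matrices \cite{DeVore}]\label{lem:devore}
For a prime $p$ and an integer $r\ge1$, there are $p^r$ unit vectors in $\R^{p^2}$ whose pairwise inner products lie in $[0,(r-1)/p]$.
\end{Lemma}
These are the normalized indicators of the graphs of the polynomials of degree less than $r$ over $\mathbb F_p$.

\begin{Lemma}[Least singular value {\cite[Prop.~10.4]{HMT}}]\label{lem:hmt}
Let $\mb G\in\R^{m\times s}$ have independent standard Gaussian entries, where $s\ge2$ and $m\ge s+4$. For every $t\ge1$,
\[
\Pr\left(\sigma_s(\mb G)\le\frac{m-s+1}{et\sqrt m}\right)\le t^{-(m-s+1)}.
\]
\end{Lemma}

\begin{Lemma}[Maurey's lemma \cite{Pisier}]\label{lem:maurey}
Let $\|\mb z\|_1\le1$ and let $r\ge1$ be an integer. Then $\bPhi\mb z$ is within distance $1/\sqrt r$ of an average of $r$ vectors chosen, with repetition, from $\{\mb 0\}\cup\{\pm\ph_i:z_i\ne0\}$.
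\end{Lemma}

The next statement relates robustness to separation in both directions.

\begin{Proposition}\label{prop:reduce}
Let $N\ge2L$ and $d\ge1$.
\begin{enumerate}
\item[(a)] Suppose that $\gamma_{2L}(\bPhi)\ge2/K$. Whenever \eqref{guarantee} holds, $\Omega$ is the unique solution of
\begin{align}
\min_{|S|=L}\|\mb P_S^\perp\mb Y\|_2. \label{decoder}
\end{align}
In particular, $\bPhi$ is $(L,K,d)$-robust.
\item[(b)] Let $s=\lfloor(L+1)/2\rfloor$. Suppose that two disjoint column submatrices of $\bPhi$ both have $\gamma_s<1/K$. Then two signals with different supports, both allowed by Definition \ref{def:robust}, can produce the same observation. In particular, $\bPhi$ is not $(L,K,d)$-robust.
\end{enumerate}
\end{Proposition}

\begin{proof}
(a) Let $S$ solve \eqref{decoder}, and let $\widehat{\mb C}$ be the least-squares estimate supported on $S$. Since $\|\mb P_S^\perp\mb Y\|_2\le\|\mb P_\Omega^\perp\mb Y\|_2\le\|\mb N\|_2$, we have $\|\bPhi(\widehat{\mb C}-\mb C)\|_2\le2\|\mb N\|_2$. Suppose that $i\in\Omega\setminus S$, and let $\mb v$ be the unit vector in the direction of the $i$th row of $\mb C$. The vector $(\widehat{\mb C}-\mb C)\mb v$ is $2L$-sparse and has an entry of magnitude at least $C_{\min}$. Hence $(2/K)C_{\min}\le2\|\mb N\|_2$, which contradicts \eqref{guarantee}.

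(b) There are $s$-sparse vectors $\mb x,\mb x'$ with disjoint supports such that
\[
x_j=\|\mb x\|_\infty=1,\qquad x'_{j'}=\|\mb x'\|_\infty=1,\qquad \max\{\|\bPhi\mb x\|_2,\|\bPhi\mb x'\|_2\}<1/K.
\]
Choose $\rho>K\epsilon$ with $\rho\|\bPhi\mb x\|_2\le\epsilon$ and $\rho\|\bPhi\mb x'\|_2\le\epsilon$. Apart from $j$ and $j'$, the two supports contain at most $2(s-1)\le L-1$ indices. Extend these to a set $T$ of $L-1$ indices that avoids $j$ and $j'$. The vectors $\rho(\mb x+2\cdot\mb 1_T)$ and $\rho(\mb x'+2\cdot\mb 1_T)$ have supports $T\cup\{j\}$ and $T\cup\{j'\}$, and their non-zero entries lie in $[\rho,3\rho]$. Both images under $\bPhi$ are within $\epsilon$ of $2\rho\bPhi\mb 1_T$. For $d>1$, append zero columns.
\end{proof}

\section{Guarantee of Recovery Under Bounded Noise}\label{sec:bounded}

\subsection{Sufficient Number of Measurements}

We stack an incoherent matrix on a Gaussian one. Nelson, Nguyen and Woodruff \cite{NNW} combined an incoherent matrix with an RIP matrix to obtain entrywise error bounds. Here the second block is deliberately too short to satisfy the RIP.

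\begin{Theorem}\label{thm:upper}
Let $A\ge1$, $s\ge2$ and $s\le N\le s^A$, and let $Q\ge4A$ be an integer. There is a matrix $\bPhi$ with $N$ unit-norm columns and at most $5Qs$ rows such that
\begin{align}
\gamma_s(\bPhi)\ge\frac1{1+\omega},\qquad \omega=\frac{44A}{\sqrt Q}\left(\frac{eN}{s}\right)^{2/Q}. \label{omega}
\end{align}
\end{Theorem}

\begin{proof}
Put $m=Qs$. Choose a prime $p\in(\sqrt m,2\sqrt m]$ and let $r=\lceil2A\rceil$, so that $p^r\ge m^A\ge N$. Lemma \ref{lem:devore} gives a matrix $\mb F$ with $N$ unit-norm columns, at most $4m$ rows, and coherence at most $2A/\sqrt m$. Let $\mb x$ be $s$-sparse. Taking the inner product of $\mb F\mb x$ with the column at which $|x_j|$ is largest gives
\begin{align}
\|\mb x\|_\infty\le\|\mb F\mb x\|_2+\frac{2A}{\sqrt m}\|\mb x\|_1\le\|\mb F\mb x\|_2+\frac{2A}{\sqrt Q}\|\mb x\|_2. \label{flat}
\end{align}

Next, let $\mb G_0\in\R^{m\times N}$ be standard Gaussian, and let $t=2(eN/s)^{2/Q}$. Note that $m-s+1\ge m/2$. By Lemma \ref{lem:hmt}, every $m\times s$ submatrix of $\mb G_0$ has least singular value at least $\sqrt m/(2et)$, except with probability at most $(eN/s)^st^{-m/2}=2^{-m/2}\le1/16$. All columns of $\mb G_0$ have norm at most $2\sqrt m$, except with probability at most $Ne^{-m/2}\le1/2$. Fix a realization with both properties and set $\mb G=\mb G_0/(2\sqrt m)$. Then $\|\mb x\|_2\le4et\|\mb G\mb x\|_2$. Since $16e<44$, inequality \eqref{flat} and the Cauchy--Schwarz inequality yield
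\[
\|\mb x\|_\infty\le\|\mb F\mb x\|_2+\omega\|\mb G\mb x\|_2\le(1+\omega)\|\bPhi_0\mb x\|_2,\qquad
\bPhi_0=\frac1{\sqrt{1+\omega}}\begin{bmatrix}\mb F\\ \sqrt\omega\,\mb G\end{bmatrix}.
\]
The columns of $\bPhi_0$ are non-zero and have norm at most one. Normalizing them gives $\bPhi=\bPhi_0\mb D$, where $\mb D$ is diagonal with entries at least one. As $\|\mb D\mb x\|_\infty\ge\|\mb x\|_\infty$, the inequality is preserved.
\end{proof}

\subsection{Necessary Number of Measurements}

\begin{Theorem}\label{thm:lower}
There is an absolute constant $c_0$ with the following property. Let $\bPhi\in\R^{M\times N}$ have unit-norm columns and satisfy $\gamma_s(\bPhi)\ge\gamma>0$. Put $Q=M/s$ and $\Lambda=\log(2Q/\gamma)$. Then $Q\ge1$ and
\begin{align}
\min\left\{\log\frac Ns,\ \gamma^2\log s\right\}\le c_0\,Q\Lambda. \label{converse}
\end{align}
\end{Theorem}

We first describe the idea. Separation gives, for each $j$, a Lipschitz function that changes by a constant along $\ph_j$ and by at most $1/s$ along any other column. We average its gradient over a random, nearly sparse point. The inner products of these averages with the columns form an $N\times N$ matrix of rank at most $M$ with a large diagonal. As in the proof of the Welch bound \cite{Welch,Alon}, such a matrix must have root-mean-square entry of order at least $1/\sqrt M$.

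On the other hand, an off-diagonal entry becomes smaller than this once we condition on the corresponding column being used in the random point. The effect of the conditioning is described by a matrix with small trace and small absolute row sums. A polynomial in that matrix removes the effect and leaves the diagonal almost intact, which gives a contradiction.

The distribution in Step 2 is borrowed from differential privacy. It combines the exponential mechanism \cite{MT} with the $K$-norm mechanism \cite{HT}.

\begin{proof}
Any $s$ columns are linearly independent, so $Q\ge1$. Also $\gamma\le1$. Put $q=2Q/\gamma\ge2$, so that $\Lambda=\log q$. Below, $c$ denotes a positive absolute constant that may change from line to line and does not depend on $c_0$.

Suppose that \eqref{converse} fails for a large $c_0$. Deleting columns does not decrease $\gamma_s$, so we may assume that
\begin{align}
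N=\lceil s\,e^{c_0Q\Lambda}\rceil,\qquad \log s>c_0\gamma^{-2}Q\Lambda. \label{assume}
\end{align}
We replace $\R^M$ by the span of the remaining columns and keep the value of $Q$. Then the columns span $\R^M$ and $s\le M\le Qs$. Define
\[
\ell=\log\frac{eN}s,\qquad R=\frac{40\sqrt M}{s},\qquad m=\left\lfloor\frac s{100}\right\rfloor.
\]
For large $c_0$, \eqref{assume} implies $m\ge s/200$, $N\ge400M$ and $1\le\ell\le c_0Q\Lambda+2\le M$.

\medskip\noindent\emph{Step 1: Test functions.}
For $\mb y\in\R^M$ and $j\in[N]$, let
\begin{align*}
F_0(\mb y)&=\min_{\mb u}\left(\frac{\|\mb y-\bPhi\mb u\|_2}{\gamma}+\frac{\|\mb u\|_0}{s}\right),\\
F_j(\mb y)&=\min\left\{\frac12,\ \inf_{\mb u,\mb z:\,u_j=z_j=0}\left(\frac{\|\mb y-\bPhi(\mb u+\mb z)\|_2}{\gamma}+\frac{\|\mb u\|_0}{s}+\frac{\|\mb z\|_1}{\gamma\sqrt s}\right)\right\}.
\end{align*}
Each of these functions $F$ is non-negative, even and subadditive. Hence
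\begin{align}
|F(\mb y+\mb v)-F(\mb y)|\le F(\mb v)\le\|\mb v\|_2/\gamma. \label{subadd}
\end{align}
For all real $t$, we have $F_0(t\ph_i)\le1/s$ and
\begin{align}
F_j(t\ph_i)\le\min\left\{\frac1s,\frac{|t|}{\gamma\sqrt s}\right\}\qquad(i\ne j). \label{lines}
\end{align}

We claim that $F_j(\ph_j)=1/2$. Take $\mb u,\mb z$ with $u_j=z_j=0$. If $\|\mb u\|_0\ge s/2$, the objective is at least $1/2$. Otherwise, apply Lemma \ref{lem:maurey} with $r=s-1-\|\mb u\|_0\ge s/4$. It gives an $r$-sparse $\mb z'$ with $z'_j=0$ and $\|\bPhi(\mb z-\mb z')\|_2\le2\|\mb z\|_1/\sqrt s$. The vector $\mb e_j-\mb u-\mb z'$ is $s$-sparse and its $j$th entry is one, so
\[
\gamma\le\|\ph_j-\bPhi(\mb u+\mb z)\|_2+2\|\mb z\|_1/\sqrt s.
\]
The objective is again at least $1/2$, which proves the claim.

Let $\mb u$ attain $F_0(\mb y)$. Then $F_j(\mb y)\le F_0(\mb y)$ whenever $u_j=0$. There are at most $sF_0(\mb y)$ other indices, and each has $F_j(\mb y)\le1/2$. Therefore
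\begin{align}
\frac1N\sum_{j=1}^NF_j(\mb y)\le\frac32F_0(\mb y). \label{average}
\end{align}

\medskip\noindent\emph{Step 2: A random point that reveals little about any one column.}
Consider the norm $\|\mb y\|_{\bPhi}=\min\{\|\mb z\|_1:\bPhi\mb z=\mb y\}$. Let $\pi$ be the probability density on $\R^M$ proportional to $\exp(-\|\mb y\|_{\bPhi}/R)$. Under $\pi$, the variable $\|\mb y\|_{\bPhi}/R$ has a Gamma distribution with mean $M$. Thus the set $\mathcal K=\{\mb y:\|\mb y\|_{\bPhi}\le2MR\}$ has probability at least $1/2$.

Apply Lemma \ref{lem:maurey} with $r=\lceil M/\ell\rceil\le2M/\ell$. It covers $\mathcal K$ by Euclidean balls of radius $2MR/\sqrt r\le80Q\sqrt\ell$. Their number is at most
\[
\binom{2N+r}{r}\le\left(\frac{3eN}{r}\right)^r\le(3\ell e^\ell)^{2M/\ell}\le e^{6M}.
\]
Each of these is covered by at most $(cQ\sqrt\ell/\gamma)^M$ balls of radius $\gamma/100$. Hence some ball of radius $\gamma/100$, with center $\mb y_0$, has $\pi$-probability at least $e^{-\beta/100}$, where
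\[
\beta=c\,M\log(q\ell).
\]

Let $X_0$ have the density
\[
p_0(\mb y)=Z^{-1}e^{-\beta F_0(\mb y)}\pi(\mb y+\mb y_0).
\]
Since $F_0\le1/100$ on the ball of radius $\gamma/100$ about the origin, the normalizing constant satisfies $Z\ge e^{-\beta/50}$. The relative entropy of $p_0$ with respect to $\pi(\cdot+\mb y_0)$ equals $-\beta\,\E F_0(X_0)-\log Z$. It is non-negative, so $\E F_0(X_0)\le1/50$. Moreover, $F_0(t\ph_i)\le1/s$ and $\|\ph_i\|_{\bPhi}\le1$. Hence, for every $i$, every $\mb y$ and $|t|\le R$,
\begin{align}
e^{-U/2}\le\frac{p_0(\mb y+t\ph_i)}{p_0(\mb y)}\le e^{U/2},\qquad U:=2\left(\frac\beta s+1\right)\le c\,Q\log(q\ell). \label{shift}
\end{align}

Let $i_1,\dots,i_m$ be uniform on $[N]$ and $t_1,\dots,t_m$ uniform on $[0,R]$, all independent of each other and of $X_0$. Set
\[
X=X_0+\sum_{a=1}^mt_a\ph_{i_a},\qquad X^-=X-t_1\ph_{i_1}.
\]
By subadditivity,
\begin{align}
\E F_0(X)\le\frac1{50}+\frac ms\le\frac3{100}. \label{nearsparse}
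\end{align}
Let $p$ be the density of $X$, let $p_i$ be its conditional density given $i_1=i$, and put $w_i=p_i(X)/p(X)$. Property \eqref{shift} is preserved under convolution, so it holds for the density of $X^-$. Both $p_i$ and $p$ are therefore within a factor $e^{U/2}$ of that density. It follows that
\begin{align}
0\le w_i\le e^U,\qquad\E w_i=1,\qquad\Pr(i_a=i\mid X)=w_i/N\quad(a\in[m]), \label{posterior}
\end{align}
where the last identity uses Bayes' rule and the symmetry among the $m$ terms.

\medskip\noindent\emph{Step 3: A low-rank matrix with a large diagonal.}
Let $G_j(\mb y)=\int_0^1F_j(\mb y+t\ph_j)\,dt$. By \eqref{subadd}, $|G_j(\mb y+\mb v)-G_j(\mb y)|\le F_j(\mb v)$. Thus $G_j$ is Lipschitz, and $\mb g_j=\nabla G_j(X)$ exists almost surely. By \eqref{subadd} and \eqref{lines},
\begin{align}
\|\mb g_j\|_2\le\frac1\gamma,\qquad|\ip{\mb g_j}{\ph_i}|\le\frac1{\gamma\sqrt s}\quad(i\ne j). \label{grad}
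\end{align}
In addition, $\ip{\mb g_j}{\ph_j}=F_j(X+\ph_j)-F_j(X)$. This quantity has magnitude at most $1/2$, and by Step 1 it is at least $1/2-2F_j(X)$.

Define $\bPsi\in\R^{N\times N}$ by $\Psi_{ji}=\ip{\E\mb g_j}{\ph_i}$. Its rank is at most $M$. By \eqref{average} and \eqref{nearsparse},
\begin{align}
\tr\bPsi\ge N\left(\frac12-3\,\E F_0(X)\right)\ge0.4N. \label{diag}
\end{align}

Now consider the conditional version $E_{ji}=\E[\ip{\mb g_j}{\ph_i}\mid i_1=i]=\E[w_i\ip{\mb g_j}{\ph_i}]$. For $i\ne j$, we integrate over $t_1$ and use \eqref{lines} to get
\[
|E_{ji}|=\frac{\left|\E\left[G_j(X^-+R\ph_i)-G_j(X^-)\right]\right|}{R}\le\frac1{sR}=\frac1{40\sqrt M}.
\]
The integration is valid because $X^-$ has a density, so $G_j$ is almost surely differentiable at almost every point of the segment. Since $|E_{jj}|\le1/2$ and $N\ge400M$,
\begin{align}
\Big(\sum_iE_{ji}^2\Big)^{1/2}\le\frac1{20}\sqrt{\frac NM}. \label{Erow}
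\end{align}
For $\mb a\in\R^N$, define the random vector $V_{\mb a}=\sum_ia_i(w_i-1)\ph_i$. The two matrices are related by
\begin{align}
\sum_ia_i\Psi_{ji}=\sum_ia_iE_{ji}-\E\ip{\mb g_j}{V_{\mb a}}. \label{identity}
\end{align}

\medskip\noindent\emph{Step 4: The effect of the conditioning.}
By \eqref{posterior}, $V_{\mb a}/N$ is the conditional expectation, given $X$, of the centered average of the $m$ independent vectors $a_{i_1}\ph_{i_1},\dots,a_{i_m}\ph_{i_m}$. Jensen's inequality gives
\begin{align}
\E\|V_{\mb a}\|_2^2\le\frac Nm\|\mb a\|_2^2. \label{Vbound}
\end{align}

We first split off the directions shared by many columns. The matrix $\bm\Sigma=\bPhi\bPhi^T/N$ has trace one. Let $\bPi_0$ project onto its eigenvectors with eigenvalues above $\theta=800^2M/(\gamma^2s^2)$, and put $\ph_i'=(\mb I-\bPi_0)\ph_i$. The bounds of Step 3 give $\mb g_j^T\bm\Sigma\mb g_j\le1/(\gamma^2s)+1/(4N)\le2/(\gamma^2s)$. Consequently,
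\begin{align}
\frac{\|\bPi_0\mb g_j\|_2}{\sqrt m}\le\sqrt{\frac{2}{\gamma^2s\theta m}}\le\frac1{40\sqrt M},\qquad
\frac1{N^2}\sum_{i,l}\ip{\ph_i'}{\ph_l'}^2\le\theta. \label{split}
\end{align}
The second inequality holds because its left side is the sum of the squares of those eigenvalues of $\bm\Sigma$ that are at most $\theta$.

Let $\kappa_{il}=\E[w_iw_l]$, and define the symmetric matrix $\mb B\in\R^{N\times N}$ by
\[
B_{il}=\frac mN\ip{\ph_i'}{\ph_l'}(\kappa_{il}-1).
\]
Then $\E\|(\mb I-\bPi_0)V_{\mb a}\|_2^2=(N/m)\,\mb a^T\mb B\mb a$. Insert \eqref{grad}, \eqref{Erow}, \eqref{Vbound} and \eqref{split} into \eqref{identity}. For all $j$ and $\mb a$, we obtain
\begin{align}
\sum_ia_i\Psi_{ji}\le\frac3{40}\sqrt{\frac NM}\,\|\mb a\|_2+\frac1\gamma\sqrt{\frac Nm}\sqrt{\mb a^T\mb B\mb a}. \label{key}
\end{align}

We need three properties of $\mb B$. By \eqref{Vbound}, and since $\kappa_{ii}\le e^U$ by \eqref{posterior},
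\begin{align}
\mb 0\preceq\mb B\preceq\mb I,\qquad\tr\mb B\le me^U. \label{Bspec}
\end{align}
The third property concerns its row sums. Given $X$, draw an index $i'$ with probabilities $w_i/N$, conditionally independently of everything else. For each $a$, the pair $(i_a,i')$ has the law $\kappa_{il}/N^2$, with uniform marginals. The independence of $i_1,\dots,i_m$, the data processing inequality and \eqref{posterior} give
\[
m\,I(i_1;i')=\sum_{a=1}^mI(i_a;i')\le I(i_1,\dots,i_m;i')\le I(X;i')\le U.
\]
Relative entropy dominates the squared Hellinger distance, so
\[
\frac1{N^2}\sum_{i,l}(\sqrt{\kappa_{il}}-1)^2\le\frac Um.
\]
For $\kappa\ge0$ we have $|\kappa-1|\le(\sqrt\kappa-1)^2+2|\sqrt\kappa-1|$. We use $|\ip{\ph_i'}{\ph_l'}|\le1$ for the first term, and the Cauchy--Schwarz inequality with \eqref{split} for the second. Since $m\theta\le cq^2$ and $U\ge2$, this gives
\begin{align}
\frac1N\sum_{i,l}|B_{il}|\le b:=U+2\sqrt{Um\theta}\le c\,qU. \label{Brow}
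\end{align}

\medskip\noindent\emph{Step 5: Polynomial filtering.}
Let $J=\{i:\sum_l|B_{il}|\le10b\}$. By \eqref{Brow}, $|J|\ge0.9N$. Write $\mb B_J$ and $\bPsi_J$ for the principal submatrices on $J$, and set
\[
\mb H=(\mb I-\mb B_J)^k,\qquad k=\left\lceil\frac{800M}{\gamma^2m}\right\rceil\le\frac{cQ}{\gamma^2}.
\]
We bound $\tr(\bPsi_J\mb H)$ from both sides.

Let $\ps_j^T$ be a row of $\bPsi_J$, and take $\mb a=\mb H^2\ps_j$, extended by zero outside $J$. We have $\mb 0\preceq\mb B_J\preceq\mb I$, and $x(1-x)^{2k}\le1/(2k)$ on $[0,1]$. Hence
\[
\|\mb a\|_2\le\|\mb H\ps_j\|_2,\qquad\mb a^T\mb B\mb a\le\frac{\|\mb H\ps_j\|_2^2}{2k}.
\]
The left side of \eqref{key} equals $\|\mb H\ps_j\|_2^2$. By the choice of $k$, it follows that $\|\mb H\ps_j\|_2\le\frac1{10}\sqrt{N/M}$. The matrix $\bPsi_J\mb H$ has rank at most $M$, so
\begin{align}
\tr(\bPsi_J\mb H)\le\sqrt M\,\|\bPsi_J\mb H\|_F\le0.1N. \label{traceup}
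\end{align}

In the other direction, \eqref{diag} and $|\Psi_{jj}|\le1/2$ give $\tr\bPsi_J\ge0.35N$. The diagonal entries of $\mb H$ lie in $[0,1]$, and $\tr(\mb I-\mb H)\le k\tr\mb B_J\le kme^U$ by \eqref{Bspec}. Every row of $\mb H$ has $\ell_1$-norm at most $(1+10b)^k$. The off-diagonal entries of $\bPsi$ have magnitude at most $1/(\gamma\sqrt s)$ by \eqref{grad}. Therefore
\begin{align}
\tr(\bPsi_J\mb H)\ge0.35N-\frac12kme^U-N\,\frac{(1+10b)^k}{\gamma\sqrt s}. \label{tracedown}
\end{align}

It remains to estimate the last two terms. Since $\ell\le c_0Q\Lambda+2\le2c_0q^2$, we have $\log(q\ell)\le c\Lambda\log c_0$. Thus $U\le cQ\Lambda\log c_0$ by \eqref{shift}, and $\log(1+10b)\le c\Lambda\log c_0$ by \eqref{Brow}. It follows that
\[
kme^U\le s\,e^{cQ\Lambda\log c_0},\qquad\frac{(1+10b)^k}\gamma\le e^{c\gamma^{-2}Q\Lambda\log c_0}.
\]
Compare these with \eqref{assume}. If $c_0$ is a sufficiently large absolute constant, each of the last two terms in \eqref{tracedown} is at most $0.1N$. Then $\tr(\bPsi_J\mb H)\ge0.15N$, which contradicts \eqref{traceup}.
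\end{proof}

\subsection{The Optimal Number of Measurements}

The two bounds match, which gives our main result.

\begin{Theorem}\label{thm:main}
Fix $K>2$ and $A>1$. There are constants $c_1,c_2>0$, depending only on $K$ and $A$, such that for all $L\ge4$, all $N$ with $16L\le N\le L^A$, and all $d\ge1$,
\begin{align}
c_1\frac{L\log(N/L)}{\log\log(N/L)}\le M^\star(N,L,K,d)\le c_2\frac{L\log(N/L)}{\log\log(N/L)}. \label{main}
\end{align}
A single matrix, with the decoder \eqref{decoder}, attains the upper bound for all $d$.
\end{Theorem}

\begin{proof}
Note that $n\ge16$ gives $\log\log n>1$.

For the upper bound, apply Theorem \ref{thm:upper} with $s=2L$ and $Q=\lceil a\log n/\log\log n\rceil$, where
\[
a=\max\left\{16,\ 4A,\ \big(88A/(K-2)\big)^2\right\}.
\]
Then $(eN/s)^{2/Q}\le e^{4(\log n)/Q}\le(\log n)^{1/4}$. Since $\log x\le\sqrt x$, we also have $\sqrt Q\ge\sqrt a\,(\log n)^{1/4}$. Hence $\omega\le44A/\sqrt a\le(K-2)/2$, so $\gamma_{2L}(\bPhi)\ge2/K$. The matrix has at most $10QL$ rows, and it is robust by Proposition \ref{prop:reduce}(a).

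For the lower bound, let $\bPhi$ be $(L,K,d)$-robust and let $s=\lfloor(L+1)/2\rfloor$. Take two disjoint sets of $N'=\lfloor N/2\rfloor$ columns. By Proposition \ref{prop:reduce}(b), one of them has $\gamma_s\ge1/K$. We have
\[
\log\frac{N'}s\ge\frac12\log n,\qquad\log s\ge\frac12\log L\ge\frac{\log n}{2A}.
\]
Theorem \ref{thm:lower} shows that $Q=M/s$ satisfies
\[
Q\log(2KQ)\ge\frac{\log n}{2c_0AK^2}.
\]
If $Q>\log n$, the claim is immediate. Otherwise $\log(2KQ)\le(1+\log(2K))\log\log n$, and the claim follows from $s\ge L/2$.
\end{proof}

\begin{Remark}
For $d\ge2$, no matrix is robust with $K<2$. Take two columns $\ph,\ph'$ and unit vectors $\mb v,\mb v'\in\R^d$ with $\ip{\mb v}{\mb v'}=\ip{\ph}{\ph'}$. Then $\|\ph\mb v^T-\ph'\mb v'^T\|_2^2=1-\ip{\ph}{\ph'}^2\le1$. So a row of norm $2\epsilon$ can be moved from one index to the other while changing $\bPhi\mb C$ by at most $2\epsilon$, and the midpoint is a possible observation for both signals. The value $2$ is also the limit of the constant of \cite{ZhangKim} as $\mu\to0$.
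\end{Remark}

\subsection{Effects of $K$, Signal Rank and Randomness}

\subsubsection{The Noise Margin $K$}
When $L$ is large, the dependence on $K$ is also determined.

\begin{Corollary}\label{cor:K}
Let $K\ge3$, $n\ge16$ and $L\ge n^{2K^2}$. Up to absolute constant factors, and for every $d$,
\[
M^\star(N,L,K,d)\asymp L\left(1+\frac{\log n}{\log(K\log n)}\right).
\]
\end{Corollary}

\begin{proof}
Put $W=K\log n$. Apply Theorem \ref{thm:upper} with $A=2$, $s=2L$ and $Q=\lceil a(1+\log n/\log W)\rceil$, where $a=528^2$. Then $(eN/s)^{2/Q}\le W^{1/4}$ and $K\sqrt Q\ge\sqrt{aW/\log W}\ge\sqrt a\,W^{1/4}$. Thus $\omega\le K/6\le(K-2)/2$, which gives the upper bound.

For the lower bound, argue as in Theorem \ref{thm:main}. Now $K^{-2}\log s\ge\log n$, so $Q=M/s$ satisfies $Q\ge1$ and $Q\log(2KQ)\ge(\log n)/(2c_0)$. Either $Q>\log n$ or $\log(2KQ)\le2\log W$, and the bound follows in both cases.
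\end{proof}

\subsubsection{Signals of Full Row Rank}
For these signals, the upper bound is attained in polynomial time by MUSIC. The perturbation argument is standard, see \cite{LBJ}. The point is that it needs only separation and no restricted isometry bound.

\begin{Corollary}\label{cor:music}
Let $L\ge4$, $16L\le N\le L^A$ and $d\ge L$. Consider the signals with $L$ non-zero rows and $\sigma_L(\mb C)\ge5\epsilon$, and noise with $\|\mb N\|_2\le\epsilon$. Let $\bPi$ project onto the left singular vectors of $\mb Y$ with singular values above $2\epsilon$. There is a matrix $\bPhi$ with $O(L\log n/\log\log n)$ rows for which
\[
\Omega=\{j:\|\bPi\ph_j\|_2>3/4\}
\]
holds for all such signals and noise matrices. Any matrix and decoder that succeed on this class need $\Omega(L\log n/\log\log n)$ rows. The constants depend only on $A$.
\end{Corollary}

\begin{proof}
The proof of Theorem \ref{thm:main} with $K=2/0.98$ gives a matrix with $\gamma_{2L}\ge0.98$.

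For $j\notin\Omega$, we then have $\|\mb P_\Omega\ph_j\|_2\le0.2$. Also $\|\mb P_\Omega^\perp\bPi\|_2\le\|\mb P_\Omega^\perp\mb Y\|_2/(2\epsilon)\le1/2$. Hence $\|\bPi\ph_j\|_2\le0.7$.

For $j\in\Omega$, there is a vector $\mb v$ with $\mb C\mb v=\mb e_j$ and $\|\mb v\|_2\le1/(5\epsilon)$. Then $\ph_j=(\mb Y-\mb N)\mb v$, so $\|(\mb I-\bPi)\ph_j\|_2\le3/5$. Hence $\|\bPi\ph_j\|_2\ge0.8$.

For the converse, take $K=5$ in the proof of Proposition \ref{prop:reduce}(b). Use the signals $[\rho\mb x,\ \tau\mb I_T]$ and $[\rho\mb x',\ \tau\mb I_T]$, padded with zero columns, where $\mb I_T$ has the columns $\mb e_i$, $i\in T$. Both can produce the observation $\bPhi[\mb 0,\ \tau\mb I_T]$. As $\tau\to\infty$, their $L$th singular values tend to $\rho>5\epsilon$. The lower bound of Theorem \ref{thm:main} therefore applies to this class.
\end{proof}

\subsubsection{Random Matrices}
Gaussian matrices with normalized columns do not attain \eqref{main}.

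\begin{Proposition}
Let the columns of $\bPhi$ be independent and uniform on the unit sphere. Fix $K$, and suppose that $L\to\infty$, $n\ge16$ and $M=o(L\log n)$. With probability tending to one, $\bPhi$ is not $(L,K,d)$-robust for any $d$.
\end{Proposition}

\begin{proof}
Let $s=\lfloor(L+1)/2\rfloor$, and take two disjoint sets of $\lfloor N/2\rfloor$ columns. In each set, fix one column and form $s-1$ disjoint groups of $\lfloor n\rfloor$ other columns. Approximate the fixed column by matching pursuit, taking the best column of a new group at each step. The residual is independent of the new group. By the standard estimate for spherical caps, the largest squared inner product of a fixed unit vector with $\lfloor n\rfloor$ independent uniform unit vectors has mean at least $\lambda=c\min\{1,(\log n)/M\}$, for an absolute $c>0$. So the final squared residual has mean at most $(1-\lambda)^{s-1}$, which tends to zero. By Markov's inequality, both sets have $\gamma_s<1/K$ with probability tending to one. Proposition \ref{prop:reduce}(b) completes the proof.
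\end{proof}

\section{Guarantee of Recovery Under Unbounded Random Noise}\label{sec:random}

Now let $\bPhi$ and $\mb C$ be deterministic and let $\mb N$ be random. For SOMP with $\mu<1/(2L-1)$, Zhang and Kim \cite{ZhangKim} bounded the SRP $P_s$ from below by the distribution function of $\|\mb N\|_2$. The next theorem gives the number of measurements needed for any bound of this form.

\begin{Theorem}\label{thm:srp}
Let $K,A,L,N,d,c_1,c_2$ be as in Theorem \ref{thm:main}.
\begin{enumerate}
\item[(a)] There is a matrix with at most $c_2L\log n/\log\log n$ rows such that, for every signal with $L$ non-zero rows and every noise distribution, the decoder \eqref{decoder} satisfies
\begin{align}
P_s\ge\Pr\left(\|\mb N\|_2<C_{\min}/K\right). \label{srp}
\end{align}
\item[(b)] Let $M<c_1L\log n/\log\log n$. For every matrix and every decoder, possibly randomized, there are a signal and a noise distribution for which the right side of \eqref{srp} equals one and $P_s\le1/2$.
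\end{enumerate}
\end{Theorem}

\begin{proof}
For (a), take the matrix of Theorem \ref{thm:main} and apply Proposition \ref{prop:reduce}(a) to each realization of $\mb N$.

For (b), the proof of Theorem \ref{thm:main} shows that both halves of the matrix have $\gamma_s<1/K$. Proposition \ref{prop:reduce}(b) then gives two pairs of a signal and a noise matrix that satisfy \eqref{guarantee}, have different supports and produce the same observation. The decoder succeeds with probability at most $1/2$ on one of the pairs. Take the noise distribution concentrated on the noise matrix of that pair.
\end{proof}

\begin{Remark}
Suppose that $\mb N$ has independent $\mathcal N(0,\sigma^2)$ entries. Then \eqref{srp} and Gaussian concentration \cite{FR} give $P_s\ge1-e^{-t^2/2}$ whenever $C_{\min}>K\sigma(\sqrt M+\sqrt d+t)$ with $t>0$. The Tracy--Widom approximation used in \cite{ZhangKim} also applies to \eqref{srp} without change. Part (b) concerns guarantees that hold for all noise distributions. It is not a converse for Gaussian noise alone.
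\end{Remark}

\section{Conclusion}\label{sec:concl}

We have determined how many measurements are needed to recover every support whose rows exceed a constant multiple of the $\ell_2$-norm of the noise. For $N$ at most polynomial in $L$, the answer is of order $L\log(N/L)/\log\log(N/L)$, whatever the number of vectors. Robust support recovery is thus strictly cheaper than restricted isometry, and Gaussian matrices are not optimal for it. It is also strictly more expensive than noiseless recovery and than recovery of bounded integer coefficients.

Three questions remain open. Our two bounds do not match in their constants. They do not determine the order when $N$ is superpolynomial in $L$. Finally, we do not know a polynomial-time decoder that attains \eqref{main} for signals of low rank, including the case $d=1$.

\end{document}
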